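\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cav}{\operatorname{cav}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Reg}{\operatorname{Reg}}
\begin{document}
\title{On the Number of Revisions Needed\\ to Learn a Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
V'yugin constructed a probabilistic algorithm whose output, with probability
close to one, miscalibrates every computable forecasting system. A system
computable only in the limit can learn the output of any probabilistic
algorithm. We determine exactly what is possible in between, when each forecast
may be revised at most $r$ times. The optimal calibration error is the value
$c_r$ of an explicit game, and $c_r\sim1/\sqrt{2\pi r}$. The optimal logarithmic
regret is exactly $1/(r+1)$ bits per outcome, and the same law holds for general
loss functions. Thus each question to the halting oracle per forecast halves the
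regret. One generator gives all the lower bounds. For randomized forecasters and
arbitrary sequences, calibration for all partial recursive checking rules is
possible if and only if the permitted number of revisions is unbounded.
\end{abstract}

\section{Introduction}

A forecaster who has seen binary outcomes $\omega_1,\dots,\omega_{n-1}$ announces
a probability $p_n$ that the next outcome is $1$. Dawid~\cite{Daw82,Daw85}
proposed to judge such forecasts by {\it calibration}: on the days picked out by
a checking rule, the average forecast should agree with the frequency of ones.
By his prequential principle only the forecasts actually issued matter, so a
forecasting algorithm may be undefined away from the observed sequence.

We write $\Xi$ for the set of finite binary sequences, $|x|$ for the length of
$x$, and $\omega^n$ for the first $n$ bits of $\omega$. The relation
$x\sqsubseteq y$ says that $x$ is a prefix of $y$. Logarithms are binary.

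Oakes~\cite{Oak85} observed that every deterministic forecaster is miscalibrated
on some sequence. Foster and Vohra~\cite{FoV98} overcame this by randomization.
Lehrer~\cite{Leh01} and Sandroni, Smorodinsky and Vohra~\cite{SSV03} extended
their result to any countable family of checking rules.

V'yugin~\cite{Vyu08}, continuing~\cite{Vyu98}, showed that for the family of all
computable rules this cannot be done by an algorithm. The obstruction also needs
no non-computable source of data. A single probabilistic algorithm outputs, with
probability close to one, a sequence that miscalibrates every partial computable
forecaster, deterministic or randomized.

On the other hand, the universal semimeasure of Solomonoff and
Levin~\cite{Sol78,ZvL70} dominates the output distribution of every probabilistic
algorithm. Its normalized conditional probabilities are therefore calibrated on
almost every infinite output. They are computable in the limit: an algorithm
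approaches each forecast by revising it again and again. Leike and
Hutter~\cite{LeH15} located these predictors in the arithmetical hierarchy, and
showed that the conditional probabilities of the universal semimeasure are not
lower semicomputable (see also Sterkenburg~\cite{Ste19,Ste26}).

So learning is impossible without revisions and possible with unlimited
revisions. This leaves open how far from computable a successful forecaster must
be. In this paper we answer the question on the scale of Putnam~\cite{Put65} and
Ershov~\cite{Ers68}, which counts changes of mind. Suppose that each forecast may
be revised at most $r$ times. On the outputs of probabilistic algorithms, the
best calibration error that can be guaranteed is
$$
c_0=\frac12,\quad c_1=\frac14,\quad c_2=\frac{\sqrt2-1}{2},\quad\dots,\qquad
c_r\sim\frac1{\sqrt{2\pi r}}
$$
(Theorem~\ref{th1}). The best regret per outcome is exactly $1/(r+1)$ times its
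value for $r=0$ (Theorem~\ref{th2}). Randomization improves the calibration error
by at most a constant factor, but it extends the upper bound to every individual
sequence (Theorem~\ref{th3}). In particular, V'yugin's phenomenon survives any
bounded number of revisions, and disappears for any computable bound that grows
to infinity, however slowly.

Several tools come from elsewhere. Our generator uses the ``fireworks'' method of
Kurtz~\cite{Kur81}, as presented by Rumyantsev and Shen~\cite{RuS14}, in place of
the network flows of~\cite{Vyu08}. Splitting of probabilities and concave
envelopes come from Aumann and Maschler~\cite{AuM95}. The Gaussian function in
Lemma~\ref{abs} is the one found by Mertens and Zamir~\cite{MeZ77} for the
variation of bounded martingales. Choosing a nearly optimal algorithm along an
infinite set of lengths, as in Lemma~\ref{key}, resembles an argument of Haitner
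et al.~\cite{HNOSS}. The accounting in Section~\ref{upper} is in the spirit of
Hanson's market scoring rules~\cite{Han03}.

\section{Revising the forecasts}

A {\it probabilistic algorithm} is a machine that tosses fair coins and writes a
finite or infinite binary sequence. The probability $Q(x)$ that its output begins
with $x$ is a lower semicomputable semimeasure. We fix a lower semicomputable
semimeasure $M$ such that $Q=O(M)$ for every such $Q$~\cite{ZvL70}. A property
holds for {\it almost every infinite output} if the algorithm produces an
infinite sequence without this property with probability zero.

A {\it forecast} is a rational number in $(0,1)$.\footnote{Computable real
forecasts in $[0,1]$ give nothing more. Approximating the $n$th forecast to
within $2^{-n}$ from the side of $1/2$ does not increase the errors defined
below.} A {\it forecasting system with $r$ revisions} is a machine $f$ that, on
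input $x\in\Xi$, prints at most $r+1$ forecasts during a possibly infinite
computation. The last of them is denoted by $f(x)$. If nothing is printed, $f(x)$
is undefined. We call $f$ {\it valid on $\omega$} if $p_i=f(\omega^{i-1})$ is
defined for all but finitely many $i$. The exceptional days are omitted from all
sums.

A {\it checking rule} is a function $\delta(x,p)\in\{0,1\}$ of the past outcomes
and the current forecast. It is {\it outcome-based} if it does not depend on $p$.
A rule splits the days into two subsequences, and we add up the errors on both:
$$
\Err(f,\delta,\omega)=\limsup_{n\to\infty}\frac1n\sum_{\nu=0,1}
\Bigl|\sum_{i\le n:\ \delta(\omega^{i-1},p_i)=\nu}(\omega_i-p_i)\Bigr|.
$$

\begin{theorem}\label{th1}
There are numbers $c_0=1/2$, $c_1=1/4$, $c_2=(\sqrt2-1)/2,\dots$, with
$c_r\sqrt{2\pi r}\to1$, for which the following holds.

(a) For every $\epsilon>0$ there is a probabilistic algorithm that, with
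probability at least $1-\epsilon$, outputs an infinite sequence $\omega$ such that
$$
\sup_\delta\Err(f,\delta,\omega)\ge c_r
$$
for every $r$ and every system $f$ with $r$ revisions valid on $\omega$. Here
$\delta$ ranges over total computable outcome-based rules.

(b) For every $r$ there is a system $f$ with $r$ revisions such that, for every
probabilistic algorithm, every checking rule $\delta$ (computable or not) and
almost every infinite output $\omega$, the system $f$ is valid on $\omega$ and
$\Err(f,\delta,\omega)\le c_r$.
\end{theorem}

The case $r=0$ of (a) gives Theorem~2 of~\cite{Vyu08}.

Forecasts can also be judged by a {\it loss function} $\lambda(b,p)$. We allow the
logarithmic loss $\lambda(1,p)=-\log p$, $\lambda(0,p)=-\log(1-p)$, and any
computable real function on $\{0,1\}\times[0,1]$ with $\min_p\lambda(b,p)=0$ for
$b=0,1$. Put
$$
L(q,p)=q\lambda(1,p)+(1-q)\lambda(0,p),\qquad H(q)=\inf_pL(q,p),\qquad
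h=\max_qH(q).
$$
The function $H$ is computable and $H(0)=H(1)=0$. For the logarithmic, square and
absolute losses, $h$ equals $1$, $1/4$ and $1/2$. The {\it regret} of $f$ relative
to another forecaster $f^*$ is
$$
\Reg(f,f^*,\omega)=\limsup_{n\to\infty}\frac1n\sum_{i\le n}
\bigl(\lambda(\omega_i,p_i)-\lambda(\omega_i,f^*(\omega^{i-1}))\bigr).
$$

\begin{theorem}\label{th2}
Let $\lambda$ be a loss function.

(a) Almost every infinite output $\omega$ of the algorithm of
Theorem~\ref{th1}(a) satisfies
$$
\sup_{f^*}\Reg(f,f^*,\omega)\ge\frac{h}{r+1}
$$
for every $r$ and every system $f$ with $r$ revisions valid on $\omega$. Here
$f^*$ ranges over total computable forecasters.

(b) For every $r$ there is a system $f$ with $r$ revisions such that, for every
probabilistic algorithm, every $f^*\colon\Xi\to(0,1)$ and almost every infinite
output $\omega$, the system $f$ is valid on $\omega$ and
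$\Reg(f,f^*,\omega)\le h/(r+1)$.
\end{theorem}

Both theorems reduce to a game about a single day. Let $d(q,p)$ be the cost of
the forecast $p$ when the true probability is $q$. For calibration we take
$d(q,p)=|q-p|$, and for regret $d(q,p)=L(q,p)-H(q)$. Nature holds a number $q$ and
may repeatedly {\it split} it, that is, replace it by a random number with mean
$q$. The forecaster watches $q$ and may respond with a revision, while any remain.

For a continuous function $G$ on $[0,1]$, let $\cav G$ be its least concave
majorant. The value $\cav G(q)$ is the supremum of the mean of $G$ over two-point
distributions with mean $q$. It is also the infimum of $\ell(q)$ over affine
functions $\ell>G$ with rational coefficients. Define
\begin{equation}\label{game}
G_{0,p}=d(\cdot,p),\qquad W_k=\inf_p\cav G_{k,p},\qquad
G_{k+1,p}=\min\{d(\cdot,p),W_k\},
\end{equation}
and put $v_r=\max_qW_r(q)$. Informally, $W_k(q)$ is the expected cost for a
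forecaster who is about to print and will then have $k$ revisions left.
Sections~\ref{lower} and~\ref{upper} prove both theorems with the constant $v_r$.
First we compute it.

\begin{lemma}\label{loss}
If $d=L-H$, then $W_k=H/(k+1)$. Hence $v_r=h/(r+1)$.
\end{lemma}
{\it Proof.} The function $L(\cdot,p)$ is affine, majorizes $d(\cdot,p)$, and
equals it at $0$ and $1$. So $W_0=H$. Let $k\ge1$ and $W_{k-1}=H/k$. A minimum is
at most a weighted mean, so
$$
G_{k,p}\le\frac{d(\cdot,p)+k\cdot H/k}{k+1}=\frac{L(\cdot,p)}{k+1},
$$
with equality where $d(\cdot,p)=H/k$. This gives $W_k\le H/(k+1)$.

Conversely, fix $p$ and $q$. If $d(q,p)\ge H(q)/k$, then $G_{k,p}(q)=H(q)/k$.
Otherwise, since $H(0)=H(1)=0$, there are points $a<q<b$ at which
$d(\cdot,p)=H/k$. Splitting $q$ into $a$ and $b$ gives
$\cav G_{k,p}(q)\ge L(q,p)/(k+1)$. In both cases $\cav G_{k,p}(q)\ge H(q)/(k+1)$.
$\Box$

\begin{lemma}\label{abs}
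If $d(q,p)=|q-p|$, then the functions $W_k$ are computable, and the numbers
$c_r=v_r$ have the initial values and the asymptotics stated in Theorem~\ref{th1}.
\end{lemma}
{\it Proof.} All the functions in (\ref{game}) are $1$-Lipschitz in $q$ and in
$p$. So they can be computed on fine grids, and $p$ may range over $[0,1]$. Each
$W_k$ is concave and symmetric about $1/2$, so $c_k=W_k(1/2)$. We have
$W_0(q)=\min\{q,1-q\}$ and $W_{k+1}=TW_k$, where
$$
TV=\inf_p\cav\min\{|\cdot-p|,V\}
$$
is a monotone operator.

Let $V$ be concave and equal to $|\cdot-p|$ at two points $a<b$. The line through
$(a,V(a))$ and $(b,V(b))$ lies above $|\cdot-p|$ on $[a,b]$ and above $V$
elsewhere, and $V\le|\cdot-p|$ outside $[a,b]$. So $\cav\min\{|\cdot-p|,V\}$ is
the minimum of $V$ and this line. For $V=W_0$ the line is $p^2+(1-2p)q$, whence
$W_1(q)=q(1-q)$. For $V=W_1$ we have $a=1-\sqrt{1-p}$ and $b=\sqrt p$. The value
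of the line at $1/2$ is then $(1+s-s^2)/2$, where
$s=\sqrt p+\sqrt{1-p}\in[1,\sqrt2]$. Hence $c_2=(\sqrt2-1)/2$.

Comparing (\ref{game}) with the recursion for the square loss, and using
concavity of the square root, we get $W_k(q)\le\sqrt{q(1-q)/(k+1)}$ from
Lemma~\ref{loss}. Thus $W_k\to0$ uniformly.

Let $I(q)$ be the standard normal density at the $q$-quantile. Then $I''=-1/I$ and
$I(1/2)=1/\sqrt{2\pi}$. Fix $0<\theta<1/2$ and put
$$
w(q)=\frac{I(\theta+(1-2\theta)q)}{1-2\theta},\qquad \bar w=w-w(0).
$$
On a neighbourhood of $[0,1]$ the function $w$ is smooth and positive, and
$w''=-1/w$. On $[0,1]$ we have $0\le\bar w\le w$ and $\bar w(0)=\bar w(1)=0$. If
$V=\gamma w$ or $V=\gamma\bar w$, then at $q\in[a,b]$ the chord of $V$ over
$[a,b]$ lies below $V(q)$ by
\begin{equation}\label{chord}
\gamma(q-a)(b-q)/(2w(\xi))\qquad\mbox{for some }\xi\in[a,b].
\end{equation}
Below, $\gamma>0$ is small and the implied constants depend only on $\theta$.

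For $V=\gamma w$ take $p=q$. On the neighbourhood of $[0,1]$, the function $V$
meets $|\cdot-p|$ at points $a<q<b$, each at distance $\gamma w(q)(1+O(\gamma))$
from $q$. By (\ref{chord}),
$$
T(\gamma w)\le(\gamma-\gamma^3/2+O(\gamma^4))\,w.
$$

For $V=\gamma\bar w$ take any $p$ and $q$. If $|q-p|\ge V(q)$, the envelope at $q$
is at least $V(q)$. Otherwise $V$ meets $|\cdot-p|$ at points $a<q<b$ of $[0,1]$,
and
$$
b-a\le V(a)+V(b)\le2\gamma\bar w(q)+O(\gamma)(b-a).
$$
So $(q-a)(b-q)\le\gamma^2\bar w(q)^2(1+O(\gamma))$. Since $\bar w\le w$,
(\ref{chord}) gives
$$
T(\gamma\bar w)\ge(\gamma-\gamma^3/2-O(\gamma^4))\,\bar w.
$$

For small $\gamma$ we have $W_0\ge\gamma\bar w$, and $W_k\le\gamma w$ for some $k$.
We iterate the two estimates. Each step increases $\gamma^{-2}$ by $1+O(\gamma)$,
so after $r$ steps $\gamma\sim r^{-1/2}$. Therefore all limit points of
$c_r\sqrt r$ lie between $\bar w(1/2)$ and $w(1/2)$. Both numbers tend to $I(1/2)$
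as $\theta\to0$. $\Box$

\section{Defeating the revised forecasts}\label{lower}

Nature would like to wait for a revision, split its probabilities, and repeat.
The difficulty is that it cannot know whether another revision will come. We
first build a generator that tries out every computable way of producing long
blocks of outcomes. We then show that one of these ways has waited long enough.

Put $n_1=0$ and $n_{m+1}=m(n_m+1)$, so that $n_m/n_{m+1}\to0$. The $m$th
{\it block} consists of the days $n_m<i\le n_{m+1}$. A {\it table of rank $m$}
assigns a rational $q(x)\in[0,1]$ to every $x$ with $n_m\le|x|<n_{m+1}$. Starting
from a sequence $\sigma$ of length $n_m$, a table generates the $m$th block by
appending $1$ to the current sequence $x$ with probability $q(x)$, and $0$
otherwise. Let $P_q(x|\sigma)$ be the probability of passing through $x$.

{\bf Construction.} We may assume that $\epsilon\le1/2$ is rational. Enumerate all
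programs that print a finite or infinite list of tables of strictly increasing
ranks. The $k$th program, $k\ge1$, has {\it requests} at certain stages, the first
at stage $k$. The {\it answer} to a request at stage $s$ is the first table of
rank at least $s$ printed by the program. If the answer has rank $m$ and is
printed at step $t$, the next request is at stage $\max\{m,t\}+1$. If there is no
answer, there are no further requests. Running the program for $s$ steps decides
whether it has a request at stage $s$.

At stage $s$ the generator tosses, for each $k\le s$ with a request at this stage,
a new coin with success probability $\epsilon2^{-k}$. On success it waits for the
answer, possibly forever, and stores it. It then generates the $s$th block by the
stored table of rank $s$ with the least $k$. If there is none, it uses fair bits.

Consider also the non-effective process that does the same but skips the
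requests without answers. Let $\mu$ be the distribution of its infinite output.

\begin{lemma}\label{gen}
The generator's output is infinite with probability at least $1-\epsilon$. Given
that it is infinite, its distribution is $\mu$. The generator's semimeasure $Q$
satisfies $\mu/2\le Q\le\mu$.

For every infinite computable sequence of tables of increasing ranks there is
$\beta>0$ such that infinitely many of its tables $q$ satisfy
\begin{equation}\label{tries}
\mu(y)\ge\beta\mu(\sigma)P_q(y|\sigma)
\end{equation}
for all $\sigma\sqsubseteq y$ of lengths $n_m$ and $n_{m+1}$, where $m$ is the rank
of $q$.
\end{lemma}
{\it Proof.} Run the two processes with the same coins. The generator's output is
a prefix of the other output. Almost surely it is infinite exactly when all coins
of unanswered requests fail. This event is independent of the second process. Its
probability is at least $1-\epsilon$, since each program has at most one
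unanswered request. This proves the first part.

If program $k$ prints an infinite list, infinitely many of its tables are answers.
An answer of rank $m$ is used if its coin succeeds and the coins of all other
answers of rank $m$ fail. Each program has at most one answer of rank $m$, so this
has probability at least $\beta=\epsilon2^{-k}(1-\epsilon)$. In the second process
these coins have no effect on earlier blocks. $\Box$

\medskip
In the next lemma, $g(x,q,t)$ should be thought of as the value of Nature's
position at $x$ when it holds $q$ and has watched the forecaster for $t$ steps. Put
$$
\Gamma(x,q,t)=\sup_{t'}\,\cav[g(x,\cdot,t')](q)-g(x,q,t)\ge0.
$$
This is what Nature could still gain by waiting and splitting. The symbol $E_q$
denotes expectation over a bit $b$ that equals $1$ with probability $q$.

\begin{lemma}\label{key}
Let $g$ be a bounded computable real function of $x\in\Xi$, $q\in[0,1]$ and
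$t\in\mathbb N$. Suppose that $g(x,q_0,0)\ge v$ for some rational $q_0$ and all $x$.
For all $K,\eta>0$ there are total computable functions
$q(x)\in\mathbb Q\cap[0,1]$ and $t(x)\in\mathbb N$ with the following property. If
a bounded function $Y$ satisfies
\begin{equation}\label{local}
E_{q(x)}Y(x,b)\ge g(x,q(x),t(x))-K\,\Gamma(x,q(x),t(x))
\end{equation}
for all $x$, then with $\mu$-probability at least $1-\eta$,
$$
\limsup_{n\to\infty}\frac1n\sum_{i\le n}Y(\omega^{i-1},\omega_i)\ge v-\eta.
$$
\end{lemma}
{\it Proof.} A {\it plan} of rank $m$ is a table $q$ of rank $m$ together with a
time $t(x)$ for every $x$ in its domain. For $|\sigma|=n_m$ put
$$
\langle g\rangle_\sigma=\frac1{n_{m+1}-n_m}
\sum_{x\sqsupseteq\sigma,\ |x|<n_{m+1}}P_q(x|\sigma)\,g(x,q(x),t(x)).
$$
This is the expected average of $g$ along the block. Define
$\langle\Gamma\rangle_\sigma$ in the same way. The {\it value} of the plan is
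$\sum_\sigma\mu(\sigma)\langle g\rangle_\sigma$.

Call an infinite computable sequence of plans of increasing ranks {\it admissible}
if $\langle g\rangle_\sigma\ge v$ for all its plans and all $\sigma$. The constant
plans $(q_0,0)$ form such a sequence. The {\it score} of an admissible sequence is
the lower limit of the values of its plans. Scores are bounded. Fix a rational
$\zeta$ with $0<\zeta\le\eta^2/(2K)$, and an admissible sequence whose score is less
than $\zeta/2$ below the supremum of all scores. We claim that all but finitely
many of its plans satisfy
\begin{equation}\label{saturated}
\sum_\sigma\mu(\sigma)\langle\Gamma\rangle_\sigma\le\zeta.
\end{equation}

Consider a plan violating (\ref{saturated}). For every $x$ choose a time $t'(x)$
and a random variable $q'(x)$ with two rational values in $[0,1]$ and mean $q(x)$.
Choose them so that
$$
\Gamma'(x)=E\,g(x,q'(x),t'(x))-g(x,q(x),t(x))
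$$
is close enough to $\Gamma$ to give
$\sum_\sigma\mu(\sigma)\langle\Gamma'\rangle_\sigma>\zeta$. Draw the $q'(x)$
independently, and let $\langle g\rangle'_\sigma$ refer to the random plan
$(q',t')$. The probability $P_{q'}(x|\sigma)$ is a product of independent factors
$q'(y)$ or $1-q'(y)$ over proper prefixes $y$ of $x$. So it has mean
$P_q(x|\sigma)$ and is independent of $q'(x)$. Consequently,
$$
E\langle g\rangle'_\sigma=\langle g\rangle_\sigma+\langle\Gamma'\rangle_\sigma.
$$
Above each $\sigma$ with $\langle\Gamma'\rangle_\sigma>0$, fix a draw that attains
at least this mean. Above the other $\sigma$, keep the old plan. Since $Q\ge\mu/2$,
the resulting plan has two properties:
\begin{itemize}
\item above each $\sigma$, either it coincides with the old plan, or
$\langle g\rangle'_\sigma>\langle g\rangle_\sigma$;
\item $\sum_\sigma Q(\sigma)(\langle g\rangle'_\sigma-\langle g\rangle_\sigma)>\zeta/2$.
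\end{itemize}
The pairs of plans with both properties can be enumerated, because $g$ is
computable and $Q$ is lower semicomputable. If (\ref{saturated}) failed infinitely
often, a search would therefore produce a computable sequence of improved plans
of increasing ranks. This sequence would be admissible. Since $\mu\ge Q$, its score
would exceed the old one by at least $\zeta/2$, which is impossible. The claim
follows.

Define $q(x)$ and $t(x)$ by the chosen plans, and by $(q_0,0)$ on the remaining
blocks. By Lemma~\ref{gen}, both (\ref{tries}) and (\ref{saturated}) hold for an
infinite set of ranks $m$. For such $m$, call $\sigma$ {\it good} if
$K\langle\Gamma\rangle_\sigma\le\eta/2$. By Markov's inequality, $\omega^{n_m}$ is
good with $\mu$-probability at least $1-\eta$. Hence, with at least the same
probability, it is good for infinitely many of these $m$.

Let $\sigma$ be good. By (\ref{local}), the average of $Y$ along the block has
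$P_q(\cdot|\sigma)$-expectation at least $v-\eta/2$. As $Y$ is bounded, this average
is at least $v-\eta$ with probability at least some $\rho>0$ that does not depend on
$m$ or $\sigma$. By (\ref{tries}), the conditional $\mu$-probability of this event
is at least $\beta\rho$. By L\'evy's conditional Borel--Cantelli lemma, the event
occurs infinitely often on almost every $\omega$ with infinitely many good
prefixes. It remains to recall that $n_m/n_{m+1}\to0$. $\Box$

\medskip\noindent
{\it Proof of Theorems~\ref{th1}(a) and~\ref{th2}(a).} Fix a system $f$ with $r$
revisions and a small rational $\gamma>0$. For the logarithmic loss, first move
every forecast of $f$ to the nearest point of $[\gamma,1-\gamma]$. This increases
each loss by at most $2\gamma$.

Let $R_t(x)$ be the number of forecasts printed on $x$ in $t$ steps, and let $p_t(x)$
be the last of them. We assume that $R_0=0$ and that at most one forecast is printed
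per step. Writing $R=R_t(x)$, put
$$
g(x,q,t)=\begin{cases}
W_r(q)&\text{if }R=0,\\
G_{r+1-R,\,p_t(x)}(q)+\gamma R&\text{if }R\ge1.
\end{cases}
$$
This function is bounded and computable, and $g(x,q_0,0)\ge v_r-\gamma$ for a
suitable rational $q_0$.

Suppose that $f$ prints on $x$ after step $t$, and let $t'$ be the step of the next
printing. By (\ref{game}),
$$
g(x,q,t)\le W_{r-R}(q)+\gamma R,\qquad
\cav[g(x,\cdot,t')](q)\ge W_{r-R}(q)+\gamma(R+1).
$$
Thus {\it any later printing implies $\Gamma(x,q,t)\ge\gamma$}.

Apply Lemma~\ref{key} with $v=v_r-\gamma$, $\eta=\gamma$, and a constant $K$ to be
fixed below. We turn the resulting functions $q(x)$, $t(x)$ into a test $u$.
\begin{itemize}
\item For calibration, let $\delta(x)=0$ if $R_{t(x)}(x)\ge1$ and
$p_{t(x)}(x)>q(x)$, and let $\delta(x)=1$ otherwise. Put
$u(x,p,b)=(2\delta(x)-1)(b-p)$.
\item For regret, fix in advance a finite set of forecasts that contains, for every
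$q$, some $p$ with $L(q,p)<H(q)+\gamma$. It exists by compactness. Compute such a
forecast $f^*(x)$ for $q(x)$, and put $u(x,p,b)=\lambda(b,p)-\lambda(b,f^*(x))$.
\end{itemize}
Both $\delta$ and $f^*$ are total and computable. Also $|u(x,f(x),b)|\le C$, where
$C$ does not depend on $K$. Take $K=(C+\sup g)/\gamma$.

Let $Y(x,b)=u(x,f(x),b)+(r+2)\gamma$ if $f(x)$ is defined, and $Y(x,b)=\sup g$
otherwise. We check (\ref{local}). It is clear if $f(x)$ is undefined. If $f$ prints
after step $t(x)$, its right side is at most $-C$. In the remaining case
$f(x)=p_{t(x)}(x)$, and
$$
E_{q(x)}u(x,f(x),b)\ge d(q(x),f(x))-\gamma\ge g(x,q(x),t(x))-(r+2)\gamma.
$$

So with $\mu$-probability at least $1-\gamma$, either $f$ is not valid on $\omega$,
or its calibration error (respectively, regret) is at least $v_r-(r+6)\gamma$. This
includes the cost of moving the forecasts. Let $\gamma\to0$. There are only
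countably many systems, so Lemma~\ref{gen} completes the proof. $\Box$

\section{Calibrating with few revisions}\label{upper}

We first describe the forecaster's strategy in the one-day game by a finite object.

An {\it $r$-scheme of value $v$} is a finite set of {\it states}. Each state $s$ has
a {\it level} in $\{0,\dots,r+1\}$ and an affine function $\ell_s$ with rational
coefficients. The initial state is the only one of level $r+1$, and its function is
the constant $v$. Every other state has a forecast $p_s$. For each $s$, the segment
$[0,1]$ is divided into finitely many intervals with rational endpoints. Each
interval is assigned a non-initial state $s'$ such that, for all $q$ in its closure,
\begin{gather}
d(q,p_{s'})<\ell_{s'}(q),\label{S1}\\
s'=s,\quad\text{or $s'$ has a lower level than $s$ and }
\ell_{s'}(q)<\ell_s(q).\label{S2}
\end{gather}
We write $s[q]$ for the state assigned to the interval containing $q$. One may view
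$\ell_s(b)$ as an allowance paid when the outcome is $b$. If the probability is $q$,
then in state $s[q]$ the expected allowance covers the cost, and moving there does
not raise it.

\begin{lemma}\label{scheme}
For every rational $v>v_r$ there is an $r$-scheme of value $v$. The set of all
schemes is recursively enumerable.
\end{lemma}
{\it Proof.} Call a triple $(k,p,\ell)$, consisting of a level $k\le r$, a forecast
and a rational affine function, {\it safe} if $\ell>G_{k,p}$ on $[0,1]$. Call the
initial state safe too; its function exceeds $W_r$.

We show by induction on the level $k$ that for every safe $s$ and every $q$, some
safe $s'$ satisfies (\ref{S1}) and (\ref{S2}) at $q$. If $s$ has a forecast and
$d(q,p_s)<\ell_s(q)$, take $s'=s$. This always applies when $k=0$. Otherwise
$W_{k-1}(q)<\ell_s(q)$, so $\cav G_{k-1,p}(q)<\ell_s(q)$ for some forecast $p$. Hence
there is a safe triple $(k-1,p,\ell)$ with $\ell(q)<\ell_s(q)$, and we apply the
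induction hypothesis to it.

The conditions are open in $q$, so by compactness finitely many $s'$ serve all $q$.
Starting from the initial state and descending through the levels, we obtain a
finite scheme. Schemes can be enumerated because strict inequalities between
computable functions on closed rational intervals can be verified in finite time.
$\Box$

\medskip
We prove slightly more than stated. Let $r(n)$ be a computable nondecreasing
function, and allow $r(n)$ revisions on inputs of length $n$. Put
$v^*=\inf_nv_{r(n)}$. Then $v^*=v_r$ if $r(n)$ is the constant $r$, and $v^*=0$ if
$r(n)$ is unbounded.

The $j$th {\it epoch} consists of the days $N/2<i\le N$, where $N=2^j$. Put
$B=\lfloor\log j\rfloor$. Among the first $j$ enumerated schemes, consider the
$r'$-schemes with $r'\le r(N/2)$ that have at most $B$ states, satisfy
$|\ell_s|\le B$ on $[0,1]$, and have all forecasts in $[1/B,1-1/B]$. In epoch $j$ we
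use one of these with the least value $v(j)$. By Lemma~\ref{scheme}, $v(j)\to v^*$.
In the finitely many epochs with no such scheme we forecast $1/2$.

The role of Nature's successive values of $q$ will be played by approximations to
$M$. We do not know which approximation is the last. So each may change the state,
but only until its changes have cost too much on the past outcomes.

{\bf Construction.} Let $M_t$ be computable nonnegative rational approximations
increasing to $M$. For $m=1,2,\dots$, wait for the first $t$ such that
$$
\sum_{|y|=N}M_t(y)>m/j^2.
$$
If it appears, let the $m$th {\it candidate} $P_m$ be $M_t$ normalized to a
probability distribution on $\{0,1\}^N$. Let $q_m(x)$ be its conditional probability
of $1$ after $x$, or $1/2$ if this is undefined. Let $J$ be the number of candidates
that ever appear. Then $J<j^2$, and $J\ge1$ for large $j$. For every
$A\subseteq\{0,1\}^N$,
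\begin{equation}\label{last}
\sum_{y\in A}M(y)\le P_J(A)+1/j^2.
\end{equation}

For $N/2\le|x|<N$ we define states $s_0(x),\dots,s_J(x)$. The state $s_0(x)$ is the
initial one. Candidate $m$ {\it proposes} the state $s'_m(x)=s_{m-1}(x)[q_m(x)]$.
Its {\it debt} at $x$, for $N/2\le|x|\le N$, is
$$
D_m(x)=\sum_{N/2<i\le|x|}
\bigl(\ell_{s'_m(x^{i-1})}(x_i)-\ell_{s_{m-1}(x^{i-1})}(x_i)\bigr).
$$
The candidate is {\it dismissed at $x$} if its debt exceeds $N^{2/3}$ at $x$ or at an
earlier prefix of $x$ in the epoch. In that case put $s_m(x)=s_{m-1}(x)$. Otherwise
put $s_m(x)=s'_m(x)$.

On input $x$, the system $f$ computes $s_m(x)$ when the $m$th candidate appears. It
prints the forecast of this state whenever the state has changed. Every change
lowers the level, so $f$ makes at most $r(|x|)$ revisions.

\medskip\noindent
{\it Proof of Theorems~\ref{th1}(b) and~\ref{th2}(b).} For calibration, let
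$u(x,p,b)$ be any of the four functions
\begin{equation}\label{signs}
e_{\delta(x,p)}(b-p),\qquad e_0,e_1\in\{-1,1\}.
\end{equation}
For regret, let $u(x,p,b)=\lambda(b,p)-\lambda(b,f^*(x))$. In the logarithmic case
we may assume that $f^*$ takes values in $[\gamma,1-\gamma]$, at the arbitrarily small
cost $2\gamma$. In all cases $E_qu(x,p,b)\le d(q,p)$, and $|u|=O(B)$ for the
forecasts of epoch $j$. We must show that the upper limit of the averages of $u$ is
at most $v^*$.

Fix a large $j$, a sequence $y$ of length $N$, and $n$ with $N/2<n\le N$. The changes
actually made by one candidate up to day $n$ add at most $N^{2/3}+2B$ to the total
allowance, since it makes none after dismissal. Therefore
\begin{equation}\label{allow}
\sum_{N/2<i\le n}\ell_{s_J(y^{i-1})}(y_i)\le v(j)(n-N/2)+j^2(N^{2/3}+2B).
\end{equation}

Now let $y$ have distribution $P_J$. By (\ref{S2}), $D_J(y^n)$ is a supermartingale.
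By (\ref{S1}), so is
$$
\sum_{N/2<i\le n}\bigl(u(y^{i-1},p_{s'_J(y^{i-1})},y_i)
-\ell_{s'_J(y^{i-1})}(y_i)\bigr).
$$
Both have increments $O(B)$. Let $A_j$ be the set of $y$ on which one of them ever
exceeds $N^{2/3}$. By Azuma's inequality, $P_J(A_j)\le N\exp(-cN^{1/3}/B^2)$ for a
constant $c>0$.

If $y\notin A_j$, the last candidate is never dismissed along $y$. So $s_J=s'_J$, and
$f$ is defined on all days of the epoch. Together with (\ref{allow}) this gives
\begin{equation}\label{epoch}
\sum_{N/2<i\le n}u(y^{i-1},f(y^{i-1}),y_i)\le v(j)(n-N/2)+o(N),
\end{equation}
uniformly in $n$.

By (\ref{last}), $\sum_j\sum_{y\in A_j}M(y)<\infty$. The same then holds for the
semimeasure of any probabilistic algorithm. By the Borel--Cantelli lemma, almost
every infinite output has a prefix in $A_j$ for only finitely many $j$. Summing
(\ref{epoch}) over the epochs completes the proof. $\Box$

\begin{corollary}
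(a) Consider forecasters that compute each forecast from the past outcomes with at
most $k$ adaptive questions to the halting oracle. In the sense of
Theorems~\ref{th1} and~\ref{th2}, their optimal calibration error is $c_{2^k-1}$, and
their optimal logarithmic regret is exactly $2^{-k}$ bits per outcome.

(b) On almost every infinite output of the generator, every lower or upper
semicomputable $f\colon\Xi\to[0,1]$ has calibration error greater than $1/25$ for
some total computable outcome-based rule.
\end{corollary}
{\it Proof.} (a) We use the standard correspondence between $k$ questions and
$2^k-1$ changes of mind (cf.~\cite{BGGO}). If a system prints between $1$ and $2^k$
forecasts, binary search finds their number with $k$ questions. Conversely, simulate
an oracle machine with the growing finite approximations to the halting set. Its
sequence of answers can only increase lexicographically. So at most $2^k$ terminating
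computations appear, and the true one, if it terminates, is the last.

(b) Approximate $f$ to within $1/6$ by the values $1/6$, $1/2$, $5/6$. This takes two
revisions, and $c_2-1/6>1/25$. $\Box$

\section{Randomizing the forecasts}

A {\it randomized} system has, in addition, an infinite tape $\alpha$ of fair random
bits. The bound on revisions must hold for every $\alpha$, and we write $f_\alpha$
for the resulting system. The tape is the same on all days. This includes
independent randomization. For $r=0$ it also includes dependence on past realized
forecasts, which is allowed in~\cite{SSV03} and excluded in~\cite{Vyu08}.

\begin{theorem}\label{th3}
(a) Almost every infinite output $\omega$ of the generator has the following
property. For every $r$, every randomized system $f$ with $r$ revisions, and almost
every $\alpha$ for which $f_\alpha$ is valid on $\omega$,
$$
\sup_\delta\Err(f_\alpha,\delta,\omega)\ge\frac1{100\sqrt{r+1}},
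$$
where $\delta$ ranges over total computable checking rules.

(b) For every computable nondecreasing $r(n)$ there is a randomized system $f$ with
$r(n)$ revisions on inputs of length $n$, almost surely defined on all inputs, with
the following property. For \emph{every} infinite sequence $\omega$, almost surely
$$
\Err(f_\alpha,\delta,\omega)\le\inf_nc_{r(n)}
$$
for all partial recursive rules $\delta$ defined on all pairs $(\omega^n,p)$.

In particular, error zero on all sequences is attainable if and only if $r(n)$ is
unbounded.
\end{theorem}

\noindent{\it Proof of (a).} Put $\kappa=1/(10\sqrt{r+1})$. Now $R_t(x)$ and $p_t(x)$
depend on $\alpha$. Let
$$
g(x,q,t)=E_\alpha\bigl[\min\{|q-p_t(x)|,\kappa\}+\kappa R_t(x)\bigr]
+\frac{q(1-q)}{4\kappa},
$$
where the minimum is read as $\kappa$ if $R_t(x)=0$. This function is bounded,
computable and nondecreasing in $t$. Let $g_\infty$ be its limit. Let
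$e(x,q)=E_\alpha|q-f_\alpha(x)|$, where the distance is read as $1$ if $f_\alpha(x)$ is
undefined.

Suppose that $\kappa\le q\le1-\kappa$, and split $q$ into $q\pm\kappa$. Any forecast is
at distance at least $\kappa$ from one of these points. The last term of $g$ decreases
on average by $\kappa/4$. Hence
$$
\Gamma(x,q,t)\ge\frac{g_\infty(x,q-\kappa)+g_\infty(x,q+\kappa)}2-g_\infty(x,q)
\ge\frac\kappa2-\frac\kappa4-e(x,q).
$$
For the other $q$ we have $q(1-q)<\kappa$. So for all $q$,
\begin{equation}\label{rand}
e+\Gamma\ge\kappa\bigl(q(1-q)-\kappa\bigr)\ge4\kappa^2g-C,\qquad
C=4\kappa^3(r+2)+\kappa^2.
\end{equation}

Apply Lemma~\ref{key} with $q_0=1/2$, $v=\kappa+1/(16\kappa)$ and $K=1/(4\kappa^2)$.
Let $\delta(x,p)=1$ exactly when $p\le q(x)$. Put $u_\alpha(x,b)=(2\delta(x,p)-1)(b-p)$
for $p=f_\alpha(x)$, and $u_\alpha(x,b)=1$ if $f_\alpha(x)$ is undefined. By
(\ref{rand}), the function $Y=K(E_\alpha u_\alpha+C)$ satisfies (\ref{local}). Also
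$$
4\kappa^2v-C=\kappa\bigl(\tfrac14-\tfrac1{25}-\kappa\bigr)>\kappa/10.
$$
So for small $\eta$, with $\mu$-probability at least $1-\eta$, the upper limit of the
averages of $E_\alpha u_\alpha$ is at least $\kappa/10$.

Let $Z(\alpha)=\sup_\delta\Err(f_\alpha,\delta,\omega)$ if $f_\alpha$ is valid on
$\omega$, and $Z(\alpha)=1$ otherwise. The upper limit of the averages of $u_\alpha$ is
at most $Z(\alpha)$. By Fatou's lemma, and since $\eta$ is arbitrary,
$E_\alpha Z\ge\kappa/10$ for $\mu$-almost every $\omega$. The same applies to the
countably many systems obtained from $f$ by fixing a finite initial part of the tape.
So all conditional expectations of $Z$ given such a part are at least $\kappa/10$. By
martingale convergence, $Z\ge\kappa/10$ almost surely. $\Box$

\medskip\noindent
{\it Proof of (b).} We use the epochs and schemes of Section~\ref{upper}, with
$d(q,p)=|q-p|$. The candidates are replaced by copies of the following {\it basic
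forecaster}, a version of those in~\cite{FoV98,Fos99}.

In epoch $j$ it chooses points $z\in\{0,1/j,\dots,1\}$. It keeps the sums $S_z$ of
$\omega_i-z$ over the days on which it chose $z$. Since $S_0\ge0\ge S_1$, there are
neighbours $z<z'$ with $S_z\ge0\ge S_{z'}$. It chooses between them with probabilities
$\rho$ and $1-\rho$ such that $\rho S_z+(1-\rho)S_{z'}=0$.

For either outcome, the expected increase of $\sum_zS_z^2$ is at most $2\rho S_z/j+1$.
So in one use, $V=(N+\sum_zS_z^2)^{1/2}$ changes by at most $1$, and increases in
conditional expectation by at most $1/j+N^{-1/2}$. By Azuma's inequality, outside an
event of probability at most $N\exp(-cN^{1/3})$, we have throughout the epoch
\begin{equation}\label{basic}
\sum_z|S_z|\le\sqrt{j+1}\,V\le\sqrt{j+1}\,\bigl(U/j+3N^{2/3}\bigr),
\end{equation}
where $U\le N$ is the number of uses so far.

{\bf Construction.} Enumerate the partial recursive rules $\delta_1,\delta_2,\dots$.
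A rule $\delta_k$ with $k\le B$ {\it reports} at $x$ if $\delta_k(y,p)$ is defined for
all $y\sqsubseteq x$ and all forecasts $p$ of the current scheme. The report consists
of $k$ and the values $\delta_k(x,p)$. Its {\it time} is the total duration of these
computations. The {\it record} of $x$ is the list of all reports at $x$, ordered by
time and then by $k$. It can be discovered one entry at a time. There are at most
$(1+B2^B)^B=N^{o(1)}$ possible records.

In each epoch we start a new copy of the basic forecaster for every pair $(\tau,s)$ of
a possible record and a state. On input $x$, begin in the initial state. Process the
prefixes $\tau$ of the record of $x$ as they are discovered, starting with the empty
one. If the current state is $s$, obtain a point $z$ from the copy $(\tau,s)$ and move
to $s[z]$. Print the forecast whenever the state changes. Each copy uses a separate
part of the tape on each day. As before, there are at most $r(|x|)$ revisions.

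A rule that reports at $x$ also reports at every prefix of $x$. This has two
consequences.
\begin{itemize}
\item[(i)] Once a prefix $\tau$ of the record of $x$ is known, we can decide for each
earlier day of the epoch whether its record begins with $\tau$. Indeed, the rules in
$\tau$ report on that day, and it suffices to run the others up to the last of these
reports. So the past uses of the copies $(\tau,s)$ can be recomputed from $x$ and
$\alpha$, by induction on the length of $\tau$. The construction is therefore
effective.
\item[(ii)] Among the days of the epoch whose records begin with $\tau$, those whose
record equals $\tau$ come last.
\end{itemize}

Fix $\omega$. Almost surely, (\ref{basic}) holds for all copies in all large epochs.
The total number of uses in an epoch is at most $(B+1)N$. So the bounds (\ref{basic}),
taken at the end of the epoch and summed over all copies, give $O(BN/\sqrt j)$. Suppose
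that we sum, over a run of consecutive uses of each copy, affine functions of
$\omega_i$ that have slope $O(B)$ and depend only on $(\tau,s,z)$. Replacing $\omega_i$
by $z$ in every term changes the total by $O(B^2N/\sqrt j)=o(N)$.

Apply this first to $\ell_{s[z]}-\ell_s$ over all uses up to day $n$. At $z$ this
function is nonpositive by (\ref{S2}). On day $i$ the terms telescope to
$\ell_i(\omega_i)-v(j)$, where $\ell_i$ is the function of the final state of that day.
Hence
$$
\sum_{N/2<i\le n}\ell_i(\omega_i)\le v(j)(n-N/2)+o(N).
$$

Next let $\delta=\delta_k$ be defined along $\omega$, let $k\le B$, and let $u$ be one of
the functions (\ref{signs}). Consider $u(\omega^{i-1},p_{s[z]},\cdot)-\ell_{s[z]}$ over
the uses up to day $n$ at which $\tau$ is the whole record. By (ii), these uses are
consecutive for each copy. The function depends only on $(\tau,s,z)$, because $\tau$
contains the report of $\delta_k$. At $z$ it is nonpositive by (\ref{S1}). Hence
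$$
\sum_{N/2<i\le n}\bigl(u(\omega^{i-1},p_i,\omega_i)-\ell_i(\omega_i)\bigr)\le o(N).
$$
Adding the last two inequalities gives (\ref{epoch}), and summing over the epochs
proves (b). $\Box$

\medskip
Theorem~\ref{th3} determines the optimal error of randomized systems only up to a
constant factor. We do not know its exact value for a fixed $r\ge1$.

\end{document}
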